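# On the Subgroup Capacities of Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every group of $r$ among the $k$ terminals of an undirected network can multicast at rate 1, one group at a time. We ask what rate this guarantees for all $k$ terminals. With network coding the answer is exactly $k/(2k-r)$, for all $2\le r\le k$. Fractional routing achieves $1/(2-\rho+C\rho^{1.1})$, where $\rho=r/k$ and $C$ is an absolute constant, even if the groups themselves rely on coding. This is optimal to first order as $\rho\to0$, and it implies the known fact that coding gain is bounded away from 2. For $r=k-1$, routing and coding differ. If every group can route at rate 1, serving the last terminal by routing costs at most $2/(k-1)$. It costs $(2-o(1))/k$ on a sequence of networks, twice the worst case for coding.

## I. Introduction

In a directed network, the coding capacity of a multicast group is determined by its source–receiver pairs [1]. This fails in an undirected network, where receivers compete for the direction of the links. Li and Li [2] showed that if every pair of terminals supports rate 1, then routing supports rate $1/2$ for the whole group. Al-Bashabsheh and Yongacoglu [3] sharpened this to $k/(2k-2)$ for $k$ terminals, and showed that on a cycle coding does no better.

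In this work we replace pairs by groups of $r$ terminals. The bound of [3] and time sharing give the rate $\max\{k/(2k-2),\,(r-1)/(k-1)\}$ with coding, which is about $1/2$ for every $r\le k/2$. We show that the exact answer is $k/(2k-r)$. For example, if every half of the terminals supports rate 1, then all of them support rate $2/3$. Our main effort goes into showing that, to first order in $r/k$, routing alone attains the same guarantee. We have not found either statement in the literature for $r\ge3$.

The closest work concerns the coding gain of a single group. Its worst case equals the integrality gap of the bidirected cut relaxation for Steiner trees [4]. That gap is at least $6/5$ [5]. Byrka, Grandoni and Traub [6] proved that it is below 2, and Paschmanns and Traub [7] lowered the bound to $1.898$. Our routing bound does not follow from these results, and it assumes only inequalities for partitions with at most $r$ parts. It yields another proof that the gap is below 2, although it does not improve the constant of [7].

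Section II fixes the notation. Section III proves the bounds and gives examples that show how sharp they are. Two lemmas are proved in the Appendix.

## II. Definitions

A network is a connected undirected graph $G(V,E)$ with positive rational capacities $c(e)$ and a set $A\subseteq V$ of $k$ terminals. The other nodes are *relays*. A *group* is a set $B\subseteq A$ of at least two terminals. One member is the source and the others are receivers. All nodes of $G$ may help to serve a group.

We use the model of [2], [3]. The *coding capacity* $\gamma(B)$ is the largest $h$ for which the capacity of every edge can be divided between its two directions so that each receiver has a flow of value $h$ from the source. The *fractional routing capacity* $\pi_f(B)$ is the largest total weight of a fractional packing of trees that contain $B$. The coding gain is $\mathfrak G_f=\gamma(A)/\pi_f(A)$. For $2\le r\le k$, define the *subgroup capacities*
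$$\gamma_r=\min_{|B|=r}\gamma(B),\qquad \pi_r=\min_{|B|=r}\pi_f(B).$$

For a partition $\mathcal P$ of $V$, let $E(\mathcal P)$ be the total capacity of the edges between different parts. Let $\eta_r$ be the minimum of $E(\mathcal P)/(|\mathcal P|-1)$ over partitions with $2\le|\mathcal P|\le r$ in which every part contains a terminal. Thus $\eta_2=\gamma_2$ is the connectivity $\lambda(A)$, and $\eta_k$ is the strength. If $B$ meets every part, then every part not containing the source must receive $\gamma(B)$. Hence
$$\pi_r\le\gamma_r\le\eta_r\le\lambda(A).$$

Given edge lengths $\ell\ge0$, let $S(B)$ be the least length of a tree containing $B$, and put $\Lambda=\sum_e c(e)\ell(e)$. Linear programming duality gives
$$\pi_f(B)=\min\{\Lambda/S(B):\ \ell\ge0,\ S(B)>0\}.\tag{1}$$

*Splitting off* two edges $vx$ and $xv'$ replaces them by an edge $vv'$. All constants hidden by $O(\cdot)$ are absolute.

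## III. Bounds on Achievable Rates from Subgroup Capacities

### A. Coding with Groups of Any Size

Fix a reference direction on every edge. A flow is a real function $\varphi$ on $E$, and $\partial\varphi$ is its vector of net inflows. Write $\mathbf 1_a$ and $\mathbf 1_A$ for indicator vectors. The following lemma is a form of the known independence of $\gamma(B)$ from the choice of source [2], [8].

**Lemma 1**: *$\gamma(B)\ge h$ if and only if there are flows $\varphi_a$, $a\in B$, such that for all $a,b\in B$ and $e\in E$,*
$$\partial(\varphi_a-\varphi_b)=h(\mathbf 1_a-\mathbf 1_b),\qquad |\varphi_a(e)-\varphi_b(e)|\le c(e).$$

**Proof**: Given a division of the capacities, let $\varphi_a$ be the flow from the source $s$ to $a$, with $\varphi_s=0$. On each edge $e$, all these flows lie in one interval of length $c(e)$.

Conversely, subtract $\varphi_s$ from every flow. Give $e$ capacity $\max_a\varphi_a(e)$ forwards and $-\min_a\varphi_a(e)$ backwards. Both numbers are nonnegative, and their sum is at most $c(e)$. ∎

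**Theorem 1**: *For every network and every $2\le r\le k$,*
$$\gamma(A)\ge\frac{k}{2k-r}\,\gamma_r .$$
*The factor is best possible for all $k$ and $r$.*

**Proof**: For each group $B$ of size $r$, take flows $\varphi^B_a$ from Lemma 1 with $h=\gamma_r$. Choose such a $B$ uniformly at random, and then $s\in B$ uniformly. For $a\in A$, let $\psi_a$ be the expectation of the flow that equals $\varphi^B_a-\varphi^B_s$ if $a\in B-s$, and is zero otherwise.

The event $a\in B-s$ has probability $(r-1)/k$. Given this event, $s$ is uniform on $A-a$. Therefore
$$\partial\psi_a=\frac{(r-1)\gamma_r}{k(k-1)}\,(k\mathbf 1_a-\mathbf 1_A),\qquad \partial(\psi_a-\psi_b)=\frac{(r-1)\gamma_r}{k-1}\,(\mathbf 1_a-\mathbf 1_b).$$

Let $a\ne b$. If $B-s$ contains neither of them, the contribution of $(B,s)$ to $\psi_a-\psi_b$ is zero. Otherwise it is a difference of two of the flows for $B$. Hence $|\psi_a(e)-\psi_b(e)|$ is at most $c(e)$ times the probability that $B-s$ meets $\{a,b\}$. That probability is
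$$\frac{2(r-1)}{k}-\frac{(r-1)(r-2)}{k(k-1)}=\frac{(r-1)(2k-r)}{k(k-1)}.$$
Divide all the $\psi_a$ by this number and apply Lemma 1. Tightness is shown in Example 1. ∎

Apart from monotonicity, there are no other constraints on subgroup capacities when the number of terminals is left free.

**Corollary 1**: *Let $g_2,\dots,g_m$ be positive rationals. Some network with at least $m$ terminals has $\gamma_r=g_r$ for all $2\le r\le m$ if and only if*
$$g_j\le g_i\le(2-i/j)\,g_j\qquad(2\le i<j\le m).$$

**Proof**: Necessity follows from monotonicity and from Theorem 1 applied to each group of size $j$.

For sufficiency, take complete graphs $K_2,\dots,K_m$, where the edges of $K_j$ have capacity $2g_j/j$. Identify one vertex from each graph, and make every vertex a terminal. Serving a group of size $r$ requires connecting at most $\min(r,j)$ vertices inside $K_j$. By Example 1, routing does this at rate at least $(2-\min(r,j)/j)g_j\ge g_r$. The packings in the different blocks combine, so $\gamma_r\ge g_r$. Separating the $r$ vertices of $K_r$ gives $\eta_r\le g_r$. ∎

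### B. Routing with Small Groups

**Theorem 2**: *There is an absolute constant $C$ such that, for every network and every $2\le r\le k$, with $\rho=r/k$,*
$$\pi_f(A)\ \ge\ \frac{\eta_r}{2-\rho+C\rho^{1.1}}\ \ge\ \frac{\gamma_r}{2-\rho+C\rho^{1.1}} .$$

By Example 1, the denominator cannot be smaller than $2-\rho$.

**Proof**: We use the following splitting-off theorem.

**Theorem 3** (Mader [9], Frank [10]): *Let $x$ be a vertex of even degree in a connected multigraph, with no cut-edge incident to $x$. The edges at $x$ can be split off in pairs without changing the edge connectivity between any two other vertices.*

The plan is as follows. Moats around clusters of terminals [11] give the factor 2. A walk between two clusters crosses two moat boundaries, but only one if the moats are extended until they touch. We make such extensions among $r-1$ randomly chosen clusters.

Scale the capacities so that $\eta_r=1$. Then $\pi_f(A)\ge k/(2k-2)$ by [3]. This settles $r=2$. By the choice of $C$, it also settles every $\rho$ above a fixed positive constant. So assume $r\ge3$, and put
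$$\delta=\rho^{1/10}\le\tfrac13,\qquad \omega=\delta^5=\sqrt\rho,\qquad \alpha=\delta/100 .$$

We may assume $\pi_f(A)<1/(2-\rho)$. Consider any positive lengths with $\Lambda/S(A)<1/(2-\rho)$. Regard edges as line segments, and let $d$ be the distance between their points. Scale the lengths so that a minimum spanning tree of $(A,d)$ has length 2. Then $S(A)\le2$ and $\Lambda\le1+\rho$. We shall prove
$$\Lambda\ge1+\rho/2-O(\rho\delta).\tag{2}$$
This gives $\Lambda/S(A)\ge1/(2-\rho+O(\rho^{1.1}))$. Positive lengths approach the minimum in (1), so the theorem follows.

*Step 1: clusters and moats.* Let $u_0(a,b)$ be the minimum, over chains of terminals from $a$ to $b$, of the largest distance between consecutive members. This is an ultrametric, and $u_0\le d$.

For any ultrametric $u\le d$ on $A$, with zero distances allowed, the *$t$-clusters* are the classes of the relation $u(a,b)<2t$. The *moat* of a $t$-cluster $U$ is $\{x:d(x,U)<t\}$. Moats of different $t$-clusters are disjoint. Put
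$$\kappa_t(U)=\sum_e c(e)\,\#\{x\in e:d(x,U)=t\},\qquad \varepsilon_t(U)=\kappa_t(U)-1 .$$

Throughout, we ignore the finitely many $t$ at which a vertex is at distance $t$ from a terminal, or two terminals are at distance $2t$. If $U\ne A$, its moat defines a cut between terminals, so $\varepsilon_t(U)\ge0$. A point counted in $\kappa_t(U)$ has $d(x,A)=t$ and is counted for only one cluster. Since $d(\cdot,A)$ is 1-Lipschitz,
$$\int\sum_U\kappa_t(U)\,dt\le\Lambda .\tag{3}$$

Let $p_0(t)$ be the number of $t$-clusters of $u_0$, and let $\tau_0=\frac12\max u_0$. A minimum spanning tree has $p_0(t)-1$ edges of length at least $2t$. Thus $\int_0^{\tau_0}(p_0-1)\,dt=1$, and $\tau_0\ge1/k$. Let $X_0(t)$ be the sum of $\varepsilon_t(U)$ over these clusters. Then (3) gives
$$\Lambda\ge1+\frac1k+\int_0^{\tau_0}X_0(t)\,dt .\tag{4}$$
In particular, $S(A)>2-\rho$.

We next contract triples that are cheap to connect. This idea is due to Zelikovsky [12], and a similar reduction is used in [6].

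**Lemma 2**: *There is an ultrametric $u\le u_0$, with $p(t)$ clusters at time $t$, such that $\int(p_0-p)\,dt\le\omega$ and the following holds. For all terminals $a,b,z$ and every point $x$,*
$$d(x,a)+d(x,b)+d(x,z)\ge(1-\omega)(u_{\max}+u_{\min}),\tag{5}$$
*where $u_{\max}$ and $u_{\min}$ are the largest and smallest of $u(a,b)$, $u(a,z)$, $u(b,z)$.*

The proof is in part A of the Appendix. From now on, clusters are those of $u$, and $t$ ranges over $(0,\tau]$, where $\tau=\frac12\max u$. Put $X(t)=\sum_U\varepsilon_t(U)$. Since $\int_0^\tau p\,dt\ge1-\omega+\tau$, inequality (3) gives
$$\tau+\int X\,dt=O(\omega).\tag{6}$$

*Step 2: splitting off the relays.* Scale the capacities to even integers and replace each edge by parallel unit edges. Apply Theorem 3 to every relay in turn, setting aside any loops that arise. All degrees stay even, so there are no cut-edges.

After scaling back, we have walks $P$ in $G$ with weights $w(P)>0$ that use every capacity exactly. Each walk either joins two distinct terminals or is closed. For $\emptyset\ne U\subsetneq A$, let $\deg U$ be the weight of the walks with exactly one end in $U$. Connectivities have been preserved, so every $t$-cluster satisfies
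$$1\le\deg U\le\kappa_t(U).\tag{7}$$

Write $|P|$ for the length of $P$. Put $L(P)=u(a,b)/2$ if $P$ joins $a$ to $b$, and $L(P)=0$ if $P$ is closed. Define
$$\operatorname{ex}(P)=|P|-2L(P)\ge0,\qquad y(P)=\operatorname{ex}(P)+\omega|P| .$$
By (7), $\sum_P2w(P)L(P)=\int\sum_U\deg U\,dt\ge1-\omega$. Also $\sum_Pw(P)|P|=\Lambda\le1+\rho$. Hence
$$\sum_Pw(P)L(P)\ge\tfrac12-\omega,\qquad\sum_Pw(P)y(P)=O(\omega).\tag{8}$$
Let $H(t)$ be the weight of the walks with $\operatorname{ex}(P)\ge t/8$. By (8), $\int H\,dt=O(\omega)$.

*Step 3: extending moats.* Let $U,U'$ be distinct $t$-clusters at $u$-distance $2L$, so that $L\ge t$. Call them *close* at time $t$ if

- $t\ge\delta L$, and
- every terminal outside $U\cup U'$ has $u$-distance at least $2(1-\alpha)L$ from both.

The *zone* of a close pair is the set of points $x$ with
$$d(x,U)\ge t,\qquad d(x,U')\ge t,\qquad d(x,U)+d(x,U')\le2L+t/4 .$$
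A walk is *tame* for the pair if it joins $U$ to $U'$ and has $\operatorname{ex}(P)<t/8$.

**Lemma 3**:

(i) *At each time $t$, the zones are disjoint from each other and from all moats. Their points satisfy $t\le d(x,A)\le2t/\delta$.*

(ii) *Each walk $P$ has a portion of total length at most $35y(P)/\delta$, independent of $t$, outside which it never meets the zone of a pair for which it is not tame.*

The proof is in part B of the Appendix. For a close pair, let $g_t(U,U')$ be the weight of its tame walks. Let $f_t(U,U')$ be $16/t$ times the total weighted length of all other walks inside its zone. Write $\Gamma(t)$ and $F(t)$ for the sums of $g_t$ and $f_t$ over all close pairs.

By Lemma 3(i), a point $x$ lies in at most one zone at a time, and only for $\delta\,d(x,A)/2\le t\le d(x,A)$. Lemma 3(ii) and (8) therefore give
$$\int F\,dt\le16\ln(2/\delta)\cdot\frac{35}{\delta}\sum_Pw(P)y(P)=O(\delta^3).\tag{9}$$

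**Lemma 4**: *Let $\mathcal B$ be a nonempty set of at most $r-1$ of the $t$-clusters, not all of them. Then*
$$\sum_{U\in\mathcal B}\varepsilon_t(U)\ \ge\sum_{\text{close pairs }\{U,U'\}\subseteq\mathcal B}\big(g_t(U,U')-f_t(U,U')\big).$$

**Proof**: Choose $\theta$ uniformly in $[1/8,1/4]$, and label the points of the network as follows.

- For $U\in\mathcal B$, its moat gets label $U$.
- For each close pair in $\mathcal B$, fix one member $U$. The points of the zone with $d(x,U)+d(x,U')<2L+\theta t$ get label $U$.
- All remaining points get one further label.

This is consistent by Lemma 3(i). The vertices are divided into $|\mathcal B|+1\le r$ parts, each containing a terminal. Since $\eta_r=1$, the weighted number of label changes along the walks is at least $|\mathcal B|$.

A label can change only on the boundary of a chosen moat, or at a point of a chosen zone with $d(x,U)+d(x,U')=2L+\theta t$. The first kind of point has total weight $\sum_{\mathcal B}\kappa_t(U)$.

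On a tame walk for $\{U,U'\}$ we have $d(x,U)+d(x,U')\le|P|<2L+\theta t$ throughout. Such a walk has no point of the second kind for this pair. It also leaves the moat of $U$ without changing label, which saves $g_t(U,U')$ in total.

On the other walks, the function $d(x,U)+d(x,U')$ is 2-Lipschitz, and $\theta t$ is uniform on an interval of length $t/8$. So the expected weight of points of the second kind is at most $f_t(U,U')$. Taking expectations gives
$$|\mathcal B|\le\sum_{\mathcal B}\kappa_t(U)-\sum g_t+\sum f_t .\qquad∎$$

*Step 4: few clusters are young.* Put $t'=(1-\alpha)t$. Call a $t$-cluster $W$ *young* if it is a union of $m\ge2$ of the $t'$-clusters. Any two of these have $t'\le L<t$, so they are close at time $t'$.

Let $I$ be the weight of the walks joining different $t'$-clusters inside $W$. By (7),
$$2I\ge m-\deg W\ge m-1-\varepsilon_t(W).$$
Apply Lemma 4 to each of these pairs, which is allowed because $r\ge3$ and $W\ne A$. This gives
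$$I\le(m-1)\sum_{U\subset W}\varepsilon_{t'}(U)+\sum_{U,U'\subset W}f_{t'}(U,U')+H_W,$$
where the second sum is over unordered pairs, and $H_W$ is the part of $I$ with $\operatorname{ex}(P)\ge t'/8$.

Combine the two inequalities, multiply by $2/(m-1)$, and sum over $W$. The number of young clusters is then at most
$$X(t)+2X(t')+2F(t')+2H(t').$$
By (6), (7) and (9),
$$\int\sum_{W\text{ young}}\deg W\,dt=O(\delta^3).\tag{10}$$

*Step 5: most walks are tame most of the time.* Let $P$ have $L=L(P)>0$. Call $P$ *unsettled* if some end $a$ and some terminal $z$ have $u(a,z)=2v$ with $\delta L\le v<(1-\alpha)L$. Otherwise call it *settled*.

If $P$ is unsettled, then for $v<t\le v/(1-\alpha)$ the cluster of $a$ is young and $P$ contributes to its degree. This interval has length at least $\alpha\delta L$. By (10),
$$\sum_{P\text{ unsettled}}w(P)L(P)=O\big(\delta^3/(\alpha\delta)\big)=O(\delta).$$

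If $P$ is settled and $\delta L\le t\le L$, the clusters of its ends are close. Then $P$ is tame for them unless it is counted in $H(t)$. With (8), we obtain
$$\int\Gamma\,dt\ge\tfrac12-O(\delta).\tag{11}$$

*Step 6: sampling.* Call a $t$-cluster *intact* if it is also a $t$-cluster of $u_0$. At most $p_0-p$ clusters are not intact. Let $\Gamma'$ be the part of $\Gamma$ coming from pairs of intact clusters. By (7),
$$\Gamma'\ge\Gamma-(p_0-p)-X .$$

Let $m\le k$ be the number of intact clusters, and put $q=(r-2)/(k-1)$, so that $q\le1/2$. If $m\ge3$, choose $\mathcal B$ uniformly among the sets of $j=\min(r,m)-1$ intact clusters. A given pair is chosen $(j-1)/(m-1)$ times as often as a given cluster, and this ratio is at least $q$. Averaging Lemma 4 and using $X_0\ge0$ gives $X_0\ge q(\Gamma'-F)$. If $m\le2$, then $\Gamma'\le1+X$ by (7). In both cases,
$$X_0\ge q\,\big(\Gamma-F-(p_0-p)-2X-1\big).$$

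Integrate over $(0,\tau]$, using Lemma 2, (6), (9) and (11). Since $X_0\ge0$, we get
$$\int_0^{\tau_0} X_0\,dt\ge\frac{r-2}{k}\left(\frac12-O(\delta)\right).$$
Substituting in (4) proves (2). ∎

**Corollary 2**: *There is an absolute constant $\epsilon>0$ such that every network has $\pi_f(A)\ge\eta_k/(2-\epsilon)$. In particular, $\mathfrak G_f\le2-\epsilon$.*

**Proof**: Fix $0<\rho_1\le1/4$ with $C(2\rho_1)^{1/10}\le1/2$. If $k\ge2/\rho_1$, apply Theorem 2 with $r=\lceil\rho_1k\rceil$ and use $\eta_r\ge\eta_k$. Otherwise use the factor $2-2/k$ of [3]. In both cases $\epsilon=\rho_1/2$ suffices. ∎

The bound on $\mathfrak G_f$ is the qualitative result of [6]. We do not know whether the term $C\rho^{1.1}$ in Theorem 2 can be dropped for all sufficiently small $\rho$.

### C. Routing with Large Groups

We now assume that the groups themselves use routing.

**Theorem 4**: *Let $r=k-m\ge2$ with $m\ge1$. For every integer $j\ge1$,*
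$$\pi_f(A)\ge\left(1-\Big(1+\frac1j\Big)\frac{m+2^j-2}{k-1}\right)\pi_r .$$
*In particular, $\pi_f(A)\ge\big(1-\frac{2}{k-1}\big)\pi_{k-1}$. There is a sequence of networks with $k\to\infty$ and*
$$\pi_f(A)\le\Big(1-\frac{2-o(1)}{k}\Big)\pi_{k-1}.$$

**Proof**: We use the following result.

**Theorem 5** (Borchers and Du [13]): *For any nonnegative edge lengths, there are sets $B_i\subseteq A$ with $2\le|B_i|\le2^j$ that form a connected hypergraph on $A$ and satisfy $\sum_iS(B_i)\le(1+1/j)S(A)$.*

By shrinking or deleting sets, we may assume that the hypergraph has no cycles. Then $\sum_i(|B_i|-1)=k-1$.

Take lengths that attain (1) for $A$. Select sets in increasing order of $S(B_i)/(|B_i|-1)$, stopping when the sum of $|B_i|-1$ first reaches $m$. This sum is at most $m+2^j-2$. The selected sets therefore have total length at most $\beta S(A)$, where
$$\beta=\Big(1+\frac1j\Big)\frac{m+2^j-2}{k-1}.$$
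They leave at most $r$ components on $A$. Let $B$ be a group of size $r$ that meets every component. Then $S(B)\ge(1-\beta)S(A)$, and
$$\pi_f(A)S(A)=\Lambda\ge\pi_rS(B)\ge(1-\beta)\pi_rS(A).$$
The sequence of networks is given in Example 2. ∎

When $m\to\infty$ and $m/k\to0$, choosing $2^j$ near $\sqrt m$ bounds the relative loss by $(1+o(1))m/k$. This agrees to first order with the loss $m/(k+m)$ in Theorem 1. For $m=1$, the worst-case routing loss is asymptotically twice the coding loss.

### D. Examples

*Example 1*: Let $G=K_k$ with unit capacities and $A=V$. The partition into single vertices gives $\gamma(A)\le k/2$.

Let $|B|=r$. Each of the $k-r$ vertices outside $B$ is the centre of a star with leaves $B$. In addition, the uniform distribution on spanning trees of $B$ uses each edge inside $B$ with probability $2/r$, and so gives rate $r/2$. Hence $\pi_f(B)\ge k-r/2$, and
$$\pi_f(A)\le\gamma(A)\le\frac{k}{2k-r}\,\pi_r\le\frac{k}{2k-r}\,\gamma_r .$$
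Thus Theorem 1 is tight, and Theorem 2 is tight to first order in $\rho$.

*Example 2*: Let $s\ge3$, $h\ge2$ and $k=(s-1)h+2$. For every $s$-subset of $A$, create a relay joined to its members by unit edges. Every terminal has degree $D=\binom{k-1}{s-1}$, and there are $kD$ edges.

A tree containing $A$ and $\nu$ relays has $k+\nu-1\le s\nu$ edges. So $\nu\ge h+1$, and the tree has at least $sh+2$ edges. Therefore
$$\pi_f(A)\le\frac{kD}{sh+2}.$$

Now let $B=A-z$. We pack two kinds of trees, averaging each over all permutations of $B$.

- The first kind is a chain of $h$ full stars whose relays are not adjacent to $z$. It has $sh$ edges. The relays not adjacent to $z$ have $(k-s)D$ edges in total, so these trees give rate $(k-s)D/(sh)$.
- The second kind joins $z$ to $h+1$ relays, and joins each terminal of $B$ to one of them. Give these trees total weight $D/(h+1)$. They fill the $D$ edges at $z$. They also fit in the other $(s-1)D$ edges of the relays adjacent to $z$, because $k-1\le(s-1)(h+1)$.

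By symmetry $\pi_{k-1}=\pi_f(B)$. Adding the two rates gives
$$\frac{\pi_{k-1}}{\pi_f(A)}\ge\left(1+\frac{2}{sh}\right)\left(1-\frac{s}{k(h+1)}\right).$$
For $h=s^2$ and $s\to\infty$, the right side is $1+(2-o(1))/k$. For $s=3$ and $h=5$, it is $391/360>13/12$. So the routing analogue of Theorem 1 already fails for twelve terminals.

## Appendix

### A. Proof of Lemma 2

Maintain weights on pairs of terminals, initially equal to $d$. Let $u$ be the ultrametric obtained from the current weights in the same way that $u_0$ was obtained from $d$. While (5) fails for some $a,b,z,x$, record shortest paths from $x$ to $a,b,z$, and set the weights within this triple to zero. Each step merges classes of terminals at $u$-distance zero, so the process stops.

A step lowers the number of $t$-clusters by one for each of $u_{\max},u_{\min}$ that is at least $2t$. Hence it lowers the minimum spanning tree weight by exactly $u_{\max}+u_{\min}$. The recorded paths have total length at most $1-\omega$ times this amount.

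Let $\Delta$ be the total decrease. The recorded paths, together with shortest paths for the positive edges of the final spanning tree, connect $A$. Thus
$$2-\rho<S(A)\le(2-\Delta)+(1-\omega)\Delta .$$
It follows that $\Delta\le\rho/\omega=\omega$, and $\int(p_0-p)\,dt=\Delta/2\le\omega$. ∎

### B. Proof of Lemma 3

Let $x$ lie in the zone of a close pair $U,U'$ at time $t$. Since $L\le t/\delta$ and $\delta\le1/3$,
$$(2\alpha+4\omega)L\le t/8 .\tag{12}$$

(i) The definition of the zone gives
$$d(x,U),\ d(x,U')\le2L-3t/4 .\tag{13}$$
Let $z\notin U\cup U'$ be a terminal. Apply (5) to $z$ and the members of $U$ and $U'$ nearest to $x$. Here $u_{\max}\ge2L$ and $u_{\min}\ge2(1-\alpha)L$. By (12),
$$d(x,z)\ge(1-\omega)(4-2\alpha)L-2L-t/4\ge2L-3t/8 .\tag{14}$$
So $U$ and $U'$ are strictly nearer to $x$ than all other clusters, and $x$ determines the pair. Also $d(x,z)>t$, so $x$ lies in no moat and $d(x,A)\ge t$. Finally, (13) gives $d(x,A)\le2t/\delta$.

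(ii) For a position on $P$, let $\sigma$ be its distance along $P$ from the nearer end. Choose any base point if $P$ is closed. The required portion consists of the positions with
$$\sigma\ge L(P)\quad\text{or}\quad\sigma\le17y(P)/\delta .$$
Its length is at most $\operatorname{ex}(P)+34y(P)/\delta\le35y(P)/\delta$.

Suppose that $P$ is not tame for $U,U'$ and passes through $x$ at a position with $\sigma<L(P)$. Then $P$ is not closed. Let $a$ be its nearer end and $b$ its other end. For every terminal $z$,
$$2L(P)\le\max\{d(a,z),d(z,b)\}\le d(x,z)+|P|-\sigma .$$
Hence
$$\sigma\le d(x,A)+\operatorname{ex}(P).\tag{15}$$
If $t\le8y(P)$, then (15) and part (i) give $\sigma\le17y(P)/\delta$, as required.

It remains to exclude $y(P)<t/8$. In that case, (13) and (15) give $d(x,a)\le\sigma<2L-5t/8$. By (14), $a\in U\cup U'$, say $a\in U$. Since $t\le d(x,a)<L(P)$, we have $b\notin U$. Since $P$ is not tame and $\operatorname{ex}(P)<t/8$, we also have $b\notin U'$.

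Apply (5) to $a$, $b$ and the member of $U'$ nearest to $x$. This gives
$$|P|+d(x,U')\ge(1-\omega)\big(2L(P)+2(1-\alpha)L\big).$$
By (12), $d(x,U')\ge2L-y(P)-t/8>2L-t/4$, which contradicts (13). ∎

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] Z. Li and B. Li, "Network coding in undirected networks," *Proc. CISS*, 2004.

[3] A. Al-Bashabsheh and A. Yongacoglu, "On the capacity bounds of undirected networks," arXiv:0804.4455, 2008.

[4] A. Agarwal and M. Charikar, "On the advantage of network coding for improving network throughput," *Proc. IEEE Information Theory Workshop*, 2004.

[5] R. Vicari, "Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation," arXiv:2002.07912, 2020.

[6] J. Byrka, F. Grandoni and V. Traub, "The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2," *Proc. FOCS*, 2024.

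[7] P. Paschmanns and V. Traub, "The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing," arXiv:2602.19879, 2026.

[8] M. X. Goemans and Y.-S. Myung, "A catalog of Steiner tree formulations," *Networks*, vol. 23, 1993.

[9] W. Mader, "A reduction method for edge-connectivity in graphs," *Ann. Discrete Math.*, vol. 3, 1978.

[10] A. Frank, "On a theorem of Mader," *Discrete Math.*, vol. 101, 1992.

[11] A. Agrawal, P. Klein and R. Ravi, "When trees collide: an approximation algorithm for the generalized Steiner problem on networks," *SIAM J. Comput.*, vol. 24, 1995.

[12] A. Zelikovsky, "An 11/6-approximation algorithm for the network Steiner problem," *Algorithmica*, vol. 9, 1993.

[13] A. Borchers and D.-Z. Du, "The $k$-Steiner ratio in graphs," *SIAM J. Comput.*, vol. 26, 1997.
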